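\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\title{Fitting Noise Cannot Pay for Extra Hidden States:\\
BIC Is Consistent for Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of states of a hidden Markov model (HMM) is commonly chosen by the Bayesian information criterion (BIC), but the consistency of this rule is a long-standing open question. We prove that BIC is strongly consistent for every stationary ergodic hidden Markov source on a finite alphabet. The likelihood is maximised over all HMMs, the number of states is not bounded in advance, and no positivity or identifiability is assumed. The main step is a bound on how far the training loss can fall below the loss of the source itself: for any fixed number of states, the maximal log-likelihood ratio on $n$ observations is at most $o(\log n)$, almost surely. The general bound available before was $(d_k/2)\log n+O(1)$ for a class with $d_k$ parameters. The proof follows a covering argument used to show that fitting noise requires large neural networks, with the grid on the parameters replaced by a cover of only $n^{o(1)}$ models.
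\end{abstract}

\section{Introduction}

Hidden Markov models are a standard description of sequential data in speech, genetics and data compression \cite{CMR}. Their size, the number of hidden states, is rarely known. The usual remedy is to maximise the likelihood at each size and subtract the BIC penalty \cite{Schwarz}, which charges $\frac12\log n$ per parameter.

The justification of BIC is a quadratic expansion of the likelihood, and this expansion fails for an HMM with too many states. The source then has a continuum of representations. Near them lie models that mix arbitrarily slowly, and models whose filter never forgets its initial condition \cite{Kaijser}. Consistency has therefore been proved for penalties heavier than BIC, and the question for BIC itself was left open; see \cite{GB} and \cite[Chapter 15]{CMR}.

We approach it as a question about fitting noise. Andre-Sloan, Mukherjee and Colbrook \cite{AMC}, building on \cite{BS}, show that a physics-informed network can train below the noise level only if it is large. Their argument has three parts: a fixed predictor is unlikely to beat the noise level, a union bound extends this to a cover, and a perturbation bound extends it to the whole class. We carry this argument to HMMs. The new ingredient is a perturbation bound strong enough to allow a cover of subpolynomial size.

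\subsection{The Setup}

Let $\cA$ be an alphabet of $r\ge2$ symbols. An HMM with $k$ states consists of an initial law, a $k\times k$ transition matrix $Q$ and a $k\times r$ emission matrix $G$. The two matrices have $d_k=k(k+r-2)$ free parameters. Let $\mathcal H_k$ be the set of laws on $\cA^{\mathbb N}$ that arise in this way.

The data $Y_1,Y_2,\dots$ come from a stationary ergodic hidden Markov law $P_*$. Its \emph{order} $k_0$ is the least number of states in a stationary representation. Such a minimal representation is irreducible, since by ergodicity each closed class of positive mass represents $P_*$ on its own. For the logarithmic loss, the noise level is $-\log P_*(Y_1^n)$. The best $k$-state model beats it by
\[
\Lambda_n(k)=\max_{P\in\mathcal H_k}\log\frac{P(Y_1^n)}{P_*(Y_1^n)} .
\]
Given constants $p_1<p_2<\cdots$, the penalised estimator of the order is
\begin{equation}\label{eq:est}
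\hat k_n\in\operatorname*{arg\,max}_{k}\Big\{\max_{P\in\mathcal H_k}\log P(Y_1^n)-p_k\log n\Big\}.
\end{equation}
BIC is the choice $p_k=d_k/2$.

\medskip
\noindent\textbf{Question:} {\em Can superfluous hidden states fit enough noise to pay their BIC penalty, or is $\hat k_n=k_0$ for all large $n$?}

\subsection{Informal Statement of the Main Result}

Theorems~\ref{thm:gain} and~\ref{thm:bic} give the following answer.

\medskip
{\em For every source as above and every $k\ge k_0$, almost surely $\Lambda_n(k)=o(\log n)$. BIC almost surely selects the true order for all large $n$, even when it searches over all $k\ge1$.}
\medskip

When an upper bound on the order is known, any positive multiple of the BIC penalty suffices.

\medskip
\noindent\textbf{Method of Proof:} A grid on which likelihoods can be rounded at bounded cost has about $n^{d_k/2}$ points, which is too many. We construct a smaller cover in three steps.
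\begin{itemize}
\item Lemma~\ref{lem:union} bounds the probability that a member of a finite family beats the noise level.
\item Lemma~\ref{lem:perturb} is the perturbation bound. It splits the class into a few pieces and shows that the likelihood ratio stays bounded on a large complex neighbourhood of each. The reason is that a given model changes its behaviour at only boundedly many time scales. At every other scale, positivity forces a long product of its random matrices to agree, nearly, with a product of bounded length.
\item Lemma~\ref{lem:cover} deduces that on each piece the likelihood ratio is close to a polynomial of degree $n^{o(1)}$. Its maximum is then controlled by $n^{o(1)}$ fixed models.
\end{itemize}
A second covering argument handles orders that grow with $n$.

\section{Related Works}

For fully observed Markov chains, Csisz\'ar and Shields \cite{CS} proved that BIC is consistent without a bound on the order, and van Handel \cite{vH} studied penalties of order $\log\log n$. Gassiat and van Handel \cite{GvH} obtained minimal penalties for location mixtures with independent observations.

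For HMMs on a finite alphabet, strongly consistent estimators were given by Finesso \cite{Finesso}, Kieffer \cite{Kieffer}, and Liu and Narayan \cite{LN}. The closest result to ours is that of Gassiat and Boucheron \cite{GB}. They prove consistency of \eqref{eq:est} without a bound on the order, for a cumulative penalty $p_k$ of order $k^3$; the BIC penalty has order $k^2$. These results rest on universal coding, which gives $\Lambda_n(k)\le(d_k/2)\log n+O(1)$. BIC requires $\Lambda_n(k)-\Lambda_n(k_0)<\frac12(d_k-d_{k_0})\log n$, which does not follow. One cannot hope for a bounded gain: Gassiat and Keribin \cite{GK} showed that the likelihood ratio statistic can diverge when two states are fitted to a one-state source. Other consistent procedures, under further assumptions on the source or the model, include the Bayesian method of \cite{GR} and the nonparametric methods of \cite{Leh}. We know of no earlier proof for BIC over the unrestricted class, even with a known bound on the order.

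Several of our tools are classical. The finiteness of compact groups of nonnegative matrices, and its role in random products, appear in \cite{Flor,HM}. The extremal function and its link with polynomial approximation belong to the Bernstein--Walsh--Siciak theory \cite{Klimek}. The induction over scales is in the spirit of Yomdin's argument on volume growth \cite{Yomdin}.

\section{Mathematical Setup of the HMM Likelihood}

It is convenient to enlarge the class.

\begin{definition}[Matrix models]
Let $\cM_k\subset\R^d$, $d=rk^2$, be the set of tuples $\theta=(M_a)_{a\in\cA}$ of nonnegative $k\times k$ matrices whose sum is stochastic. The hidden chain moves from $i$ to $j$ and emits $a$ with probability $M_a(i,j)$. For a word $y=a_1\cdots a_b$, put $M_y(\theta)=M_{a_1}\cdots M_{a_b}$ and $P_{\theta,i}(y)=(M_y(\theta)\one)_i$. The same product defines $M_y(z)$ for $z\in\CC^d$.
\end{definition}

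An HMM is the case $M_a=\operatorname{diag}(G(\cdot,a))\,Q$. In maximising a likelihood we may take the initial state to be deterministic. Let $(M_a^*)$ be the matrices of the source, $\pi$ its stationary law and $\kappa=1/\min_x\pi(x)$. We call the source \emph{primitive} if its hidden chain is aperiodic. Throughout, $\|\cdot\|$ is the largest absolute row sum, and $\PP$ and $\E$ refer to the source. For all words $y,y'$,
\begin{equation}\label{eq:source}
P_*(y)\le\|M_y^*\|\le\kappa P_*(y),\qquad P_*(yy')\le\kappa P_*(y)P_*(y').
\end{equation}

We use the norm $\|\xi\|_\psi=\inf\{t>0:\E e^{|\xi|/t}\le2\}$. By Jensen's inequality, $\E e^{|\xi|/t}\le C$ with $C\ge2$ implies $\|\xi\|_\psi\le t\log_2C$. In particular, a maximum of $m$ variables of norm at most $t$ has norm at most $t\log_2(2m)$.

\begin{definition}[Normalised products]
Put $h=k+k_0$. For words of positive probability, define
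\[
A_y(z)=\frac{M_y(z)\oplus M_y^*}{P_*(y)}\in\CC^{h\times h},\qquad
J(y,y')=\frac{P_*(y)P_*(y')}{P_*(yy')},\qquad
u_b(z)=\big\|\log\|A_{Y_1^b}(z)\|\big\|_\psi .
\]
\end{definition}

By \eqref{eq:source}, $\log\|A_y\|\ge0$. This function is continuous and plurisubharmonic (psh). So is $u_b$, because $\|\cdot\|_\psi$ is convex and monotone on nonnegative variables. We have $A_{yy'}=J(y,y')A_yA_{y'}$, and $\E J\le1$ for adjacent stretches of data. Hence
\begin{equation}\label{eq:subadd}
u_{b+b'}\le u_b+u_{b'}+1.
\end{equation}
For $\theta\in\cM_k$, summing over words gives
\begin{equation}\label{eq:real}
\E\|A_{Y_1^b}(\theta)\|\le h,\qquad
\E\|A_{Y_1^b}(z)-A_{Y_1^b}(\theta)\|\le k\big((1+rk|z-\theta|)^b-1\big).
\end{equation}

The next definition provides neighbourhoods that adapt to the shape of a set.

\begin{definition}[Extremal function]
For a nonempty $\Theta\subset\cM_k$ and an integer $N$, let $Z\subset\CC^d$ be the union of the closed balls of radius $N^{-2}$ centred in $\Theta$. Define
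\[
V(z)=V_{\Theta,N}(z)=\sup\{v(z):v\text{ psh on }\CC^d,\ v\le\log(1+|\cdot|)+O(1),\ v\le0\text{ on }Z\}.
\]
\end{definition}

The properties of $V$ that we need are proved in Appendix~\ref{app:V}. Put $c_1=\log_2(h+1)$. For large $N$, \eqref{eq:real} gives
\begin{equation}\label{eq:onZ}
u_b\le c_1\quad\text{on $Z$, for all }b\le N.
\end{equation}

\section{Main Results}

\begin{theorem}\label{thm:gain}
For every stationary ergodic hidden Markov source on a finite alphabet and every $k\ge k_0$,
\[
\lim_{n\to\infty}\frac{\Lambda_n(k)}{\log n}=0\quad\text{almost surely.}
\]
The same holds when the likelihood is maximised over all $k$-state matrix models.
\end{theorem}

\begin{theorem}\label{thm:bic}
For every such source, the estimator \eqref{eq:est} almost surely equals $k_0$ for all large $n$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k$ ranges over all positive integers, and $p_k\ge d_k/2$ for all large $k$;
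\item[(b)] $k$ ranges over $\{1,\dots,k_{\max}\}$ with $k_{\max}\ge k_0$, and $(p_k)$ is any strictly increasing sequence.
\end{enumerate}
In particular, BIC is strongly consistent without a prior bound on the order.
\end{theorem}

\begin{remark}[Initial laws]
Both theorems remain true if only stationary HMMs are fitted. This can only lower $\Lambda_n(k)$, and it preserves $\Lambda_n(k)\ge0$ for $k\ge k_0$, the only lower bound we use.
\end{remark}

\subsection{Proof of the Main Result}

Theorem~\ref{thm:gain} rests on three lemmas, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Finite families]\label{lem:union}
For any finite set $\mathcal P$ of laws on $\cA^{\mathbb N}$ and any $t>0$,
\[
\PP\big(\exists n,\ \exists P\in\mathcal P:\ P(Y_1^n)\ge tP_*(Y_1^n)\big)\le|\mathcal P|/t .
\]
\end{lemma}

In the next two lemmas the source may be any primitive stationary matrix model, and $k$ and $\varepsilon\in(0,1)$ are fixed.

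\begin{lemma}[Perturbation bound]\label{lem:perturb}
There is a constant $B$ such that, for all large $N$, the set $\cM_k$ is a union of at most $(\log N)^B$ nonempty sets $\Theta$, each satisfying
\begin{equation}\label{eq:perturb}
u_n\le c_1+1\quad\text{on }\{V_{\Theta,N}\le N^{-\varepsilon}\},\quad\text{for all }n\le N.
\end{equation}
\end{lemma}

\begin{lemma}[Small covers]\label{lem:cover}
Let $N$ be large, let $\Theta$ satisfy \eqref{eq:perturb}, and put $D=N^{3d\varepsilon}$. There is a deterministic $\Theta'\subset\Theta$ with $|\Theta'|\le D$ such that, with probability at least $1-1/N$, for all $n\le N$ and all $i$,
\[
\sup_{\theta\in\Theta}\frac{P_{\theta,i}(Y_1^n)}{P_*(Y_1^n)}\le3+2D\max_{\theta\in\Theta'}\frac{P_{\theta,i}(Y_1^n)}{P_*(Y_1^n)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Since $\Lambda_n(k)\ge0$, it suffices to prove the upper bound for matrix models. Write $\widehat P(y)=\max_{\theta\in\cM_k,\,i}P_{\theta,i}(y)$.

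Suppose first that the source is primitive. Apply Lemma~\ref{lem:cover} to each set from Lemma~\ref{lem:perturb}, and apply Lemma~\ref{lem:union} to each cover with $t=DN^\varepsilon$. Outside an event of probability at most $(\log N)^B(N^{-1}+kN^{-\varepsilon})$,
\[
\max_{n\le N}\widehat P(Y_1^n)/P_*(Y_1^n)\le3+2N^{(6d+1)\varepsilon}.
\]
These probabilities are summable along $N=2^j$. The Borel--Cantelli lemma gives the claim, as $\varepsilon$ is arbitrary.

Now let the hidden chain have period $q$. Condition on its initial cyclic class and group the symbols in $q$-tuples. The source becomes a primitive stationary matrix model on $\cA^q$, whose law is at most $qP_*$, and each fitted model remains a $k$-state matrix model. This proves the claim along multiples of $q$. For $n\equiv j\pmod q$ with $0<j<q$, apply it to the shifted data and use $\widehat P(Y_1^n)\le\widehat P(Y_{j+1}^n)$. The remaining factor $P_*(Y_{j+1}^n)/P_*(Y_1^n)$ is almost surely bounded in $n$, by Lemma~\ref{lem:union} for the law $P_*(y_1^j)P_*(y_{j+1}^n)$.
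\end{proof}

\subsection{Proof of the Consistency of BIC}

Two more lemmas, proved in Appendix~\ref{app:orders}, deal with the remaining orders. The first is known (see \cite{GB}); we include a short proof for completeness.

\begin{lemma}[Small orders]\label{lem:small}
If $k<k_0$, then $\limsup_n\Lambda_n(k)/n<0$ almost surely.
\end{lemma}

\begin{lemma}[Large orders]\label{lem:large}
For every $\beta>0$ there is $k_1$ such that, almost surely, for all large $n$,
\[
\Lambda_n(k)\le(d_k/2-\beta)\log n\quad\text{for all }k\ge k_1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bic}]
The estimator maximises $\Lambda_n(k)-p_k\log n$, which at $k_0$ is at least $-p_{k_0}\log n$. Each fixed $k\ne k_0$ eventually scores strictly less, by Lemma~\ref{lem:small} if $k<k_0$ and by Theorem~\ref{thm:gain} if $k>k_0$. This proves (b). In case (a), Lemma~\ref{lem:large} with $\beta>\max(p_{k_0},0)$ excludes all sufficiently large $k$ simultaneously, and finitely many $k$ remain.
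\end{proof}

\section{Conclusion}

A fixed number of superfluous hidden states lowers the training loss by only $o(\log n)$, and BIC recovers the order of every stationary ergodic hidden Markov source on a finite alphabet. Our proof uses compactness and gives no rate for the $o(\log n)$ term. It does not decide whether the gain is $O(\log\log n)$, nor whether small multiples of the BIC penalty suffice when the order is unbounded. Infinite alphabets are a further direction.

\begin{thebibliography}{99}\small
\bibitem{AMC} S. Andre-Sloan, A. Mukherjee and M. Colbrook. Noisy PDE training requires bigger PINNs. arXiv:2507.06967, 2025.
\bibitem{BS} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{J. ACM} 70, 2023.
\bibitem{CMR} O. Capp\'e, E. Moulines and T. Ryd\'en. \emph{Inference in Hidden Markov Models}. Springer, 2005.
\bibitem{CS} I. Csisz\'ar and P. Shields. The consistency of the BIC Markov order estimator. \emph{Ann. Statist.} 28, 2000.
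\bibitem{Finesso} L. Finesso. \emph{Consistent estimation of the order for Markov and hidden Markov chains}. PhD thesis, University of Maryland, 1990.
\bibitem{Flor} P. Flor. On groups of non-negative matrices. \emph{Compositio Math.} 21, 1969.
\bibitem{GB} E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov models order estimation. \emph{IEEE Trans. Inform. Theory} 49, 2003.
\bibitem{GK} E. Gassiat and C. Keribin. The likelihood ratio test for the number of components in a mixture with Markov regime. \emph{ESAIM Probab. Stat.} 4, 2000.
\bibitem{GR} E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. \emph{Bernoulli} 20, 2014.
\bibitem{GvH} E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{HM} G. H\"ogn\"as and A. Mukherjea. \emph{Probability Measures on Semigroups}, 2nd ed. Springer, 2011.
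\bibitem{Hor} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{Kaijser} T. Kaijser. A limit theorem for partially observed Markov chains. \emph{Ann. Probab.} 3, 1975.
\bibitem{Kieffer} J. Kieffer. Strongly consistent code-based identification and order estimation for constrained finite-state model classes. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{Klimek} M. Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.
\bibitem{Leh} L. Leh\'ericy. Consistent order estimation for nonparametric hidden Markov models. \emph{Bernoulli} 25, 2019.
\bibitem{LN} C.-C. Liu and P. Narayan. Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem{Schwarz} G. Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.} 6, 1978.
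\bibitem{Seneta} E. Seneta. \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.
\bibitem{vH} R. van Handel. On the minimal penalty for Markov order estimation. \emph{Probab. Theory Related Fields} 150, 2011.
\bibitem{Yomdin} Y. Yomdin. Volume growth and entropy. \emph{Israel J. Math.} 57, 1987.
\end{thebibliography}

\appendix

\section{Proofs of Intermediate Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Each ratio $P(Y_1^n)/P_*(Y_1^n)$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality and a union bound.
\end{proof}

In the rest of Appendices~\ref{app:lemmas}--\ref{app:V}, the source is primitive, and constants $C$ depend only on $k$ and the source. Fix $b_0$ such that all $b$-step transition probabilities of its hidden chain are at least $1/(2\kappa)$ for $b\ge b_0$.

\subsection{Steady Scales}

For $\theta\in\cM_k$ and $1\le c\le h$, set
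\[
\varphi(b)=\sum_{i=1}^h\E\big(A_{Y_1^b}(\theta)\one\big)_i^{1/2},\qquad
f_c(b)=\E\big\|{\wedge^c}A_{Y_1^b}(\theta)\big\|_2^{1/(2c)} .
\]
Here $\|{\wedge^c}A\|_2$ is the product of the $c$ largest singular values of $A$. Put $c_2=1/(2\sqrt\kappa)$.

\begin{definition}\label{def:steady}
For $H\ge2$, the model $\theta$ is \emph{$H$-steady at $b$} if
\begin{enumerate}
\item[(i)] $\varphi(b)-\varphi(2b)\le1/H$;
\item[(ii)] for each $c$, either $f_c(b)\le1/H$, or $f_c(b')\ge c_2$ for all $b'\le Hb$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:count}
Let $K\ge2$ be an integer and $b_j=b_0K^j$. Each $\theta$ fails to be $H$-steady at $b_j$ for at most $B_H$ indices $j$, where $B_H$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
Each coordinate of $A_{Y_1^b}\one$ is a nonnegative supermartingale. So $\varphi$ is nonincreasing with values in $[0,h]$, and (i) fails at most $hH$ times.

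By \eqref{eq:source} and \eqref{eq:real}, $f_c\le h$ and $f_c(b+b')\le\sqrt\kappa f_c(b)f_c(b')$. Let $t$ be the first length with $f_c(t)<c_2$; if there is none, (ii) always holds for $c$. Then $f_c(b)\le h2^{-\lfloor b/t\rfloor}$. Thus (ii) can fail for $c$ only if $t/H\le b_j\le t\lceil\log_2(hH)\rceil$, which leaves boundedly many $j$.
\end{proof}

Fix $K\ge2$ and $b\ge b_0$, and cut $Y_1^{Kb}$ into $K$ blocks of length $b$. The \emph{type} of a block is the pair $(x,x')$ of hidden states of the source before and after it is emitted. Given their types, the blocks are independent. For each of the $k_0^2$ types, draw three further independent blocks from the conditional law for that type.

Form a directed graph on these $K+3k_0^2$ blocks. Join $y$ to a different vertex $y'$ when the final state of $y$ is the initial state of $y'$. The data blocks form a walk. Any two vertices, equal or not, are joined by a walk with two edges, through one of the additional blocks. Given the types, \eqref{eq:source} shows that
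\begin{equation}\label{eq:dom}
\text{each block, and the concatenation along each edge, has law at most }CP_* .
\end{equation}
In particular $\E J\le C$ on each edge. For a walk $w=(y_1,\dots,y_m)$, define
\[
\langle w\rangle(z)=A_{y_1}(z)\cdots A_{y_m}(z)\prod_{j<m}J(y_j,y_{j+1}),\qquad
\Delta_w(z)=\big\|A_{Y_1^{Kb}}(z)-\langle w\rangle(z)\big\| .
\]
Let $\cW$ be the set of walks with at most $L=h!\,(4\,h!+1)$ vertices, counted with repetition. Note that $L$ does not depend on $K$. The following is proved in Appendix~\ref{app:short}.

\begin{lemma}[Long products are short]\label{lem:short}
For each $K$ and $\eta\in(0,1)$ there is $H$ with the following property. If $b\ge b_0$, $\theta$ is $H$-steady at $b$, and $|z-\theta|\le1/(Hb)$, then
\[
\PP\Big(\min_{w\in\cW}\Delta_w(z)>\eta\Big)\le\eta .
\]
\end{lemma}

\subsection{The Perturbation Bound and the Cover}

\begin{lemma}[One steady step]\label{lem:step}
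For each $K\ge2$ there is $H$ such that the following holds for all large $N$. Suppose that $b_0\le b\le N/K$, that every $\theta\in\Theta$ is $H$-steady at $b$, and that $u_b\le c_1+1$ on $\{V\le\tau\}$ for some $\tau>0$. Then $u_{Kb}\le C\log K$ on $\{V\le\tau/2\}$.
\end{lemma}

\begin{proof}
Let $\eta$ be small, take $H$ from Lemma~\ref{lem:short}, and let $N\ge H$. The conclusion of that lemma then holds at every $z\in Z$. By \eqref{eq:subadd} and \eqref{eq:dom}, there is a constant $C_K$, independent of $\eta$, with
\[
\E\sum_{w\in\cW}\log_+\Delta_w(z)\le C_K\quad\text{on }\{V\le\tau\}.
\]
Fix $z_0$ with $V(z_0)\le\tau/2$, and let $F$ be the event $\{\min_w\Delta_w(z_0)\ge1\}$. The function
\[
v(z)=\E\Big[\one_F\sum_{w\in\cW}\log\max(\Delta_w(z),\eta)\Big]
\]
is continuous and psh. It is at most $C_K$ on $\{V\le\tau\}$, and at most $C_K-(\PP(F)-\eta)_+\log(1/\eta)$ on $Z$. Since $v(z_0)\ge0$, Lemma~\ref{lem:V}(b) yields
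\[
\PP(F)\le\eta+2C_K/\log(1/\eta).
\]
Choose $\eta$ so that the right-hand side is at most $(2\kappa)^{-K}$.

Put $\xi=\log\|A_{Y_1^{Kb}}(z_0)\|$. Off $F$ we have $e^\xi\le1+\max_w\|\langle w\rangle(z_0)\|$, so
\[
\xi\one_{F^c}\le\log2+L\max_{\text{vertices}}\log\|A_y(z_0)\|+L\max_{\text{edges}}\log_+J .
\]
These are maxima of $O(K^2)$ variables of bounded $\psi$-norm, by \eqref{eq:dom}. Hence $\|\xi\one_{F^c}\|_\psi\le C\log K$.

On $F$ we use $\xi\le S+\xi'$, where, for the data blocks $y_1,\dots,y_K$,
\[
S=\sum_{j}\log\|A_{y_j}(z_0)\|,\qquad
\xi'=\log_+\frac{\prod_jP_*(y_j)}{P_*(y_1\cdots y_K)} .
\]
Here $\|\xi'\|_\psi\le1$. With $t=c_1+1$, \eqref{eq:source} gives $\E e^{S/t}\le(2\kappa)^K$. By Cauchy--Schwarz,
\[
\E e^{S\one_F/(2t)}\le1+\big(\PP(F)(2\kappa)^K\big)^{1/2}\le2 .
\]
So $\|\xi\one_F\|_\psi\le2t+1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
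By \eqref{eq:onZ} and Lemma~\ref{lem:V}(b), for $b\le N$ and $R\ge1$,
\begin{equation}\label{eq:shrink}
u_b\le R\ \text{ on }\{V\le\tau\}\quad\Longrightarrow\quad u_b\le c_1+1\ \text{ on }\{V\le\tau/R\}.
\end{equation}
Let $K$ be large and take $H$ from Lemma~\ref{lem:step}. Partition $\cM_k$ according to the set of scales $b_j\le N$ at which $\theta$ is not $H$-steady. By Lemma~\ref{lem:count}, there are at most $(\log N)^{B_H+1}$ pieces for large $N$. Fix one piece $\Theta$.

The set $\{V\le1\}$ lies in a fixed ball, on which $u_b\le C$ for $b\le b_0$. By \eqref{eq:shrink}, $u_{b_0}\le c_1+1$ on $\{V\le1/C\}$. We now pass from $b_j$ to $b_{j+1}\le N$, keeping the bound $c_1+1$ and lowering the level of $V$. At a steady scale, Lemma~\ref{lem:step} and \eqref{eq:shrink} show that it suffices to divide the level by $C\log K$. At any other scale, \eqref{eq:subadd} and \eqref{eq:shrink} show that $CK$ suffices. The final level is at least
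\[
C^{-1}(CK)^{-B_H}(C\log K)^{-\log N/\log K}.
\]
This exceeds $N^{-\varepsilon/2}$ if $K$ is chosen large, and then $N$.

Every $n\le N$ is a sum of at most $K\log_2N$ of the lengths $b_j$ and a remainder below $b_0$. So $u_n\le CK\log N$ on $\{V\le N^{-\varepsilon/2}\}$ by \eqref{eq:subadd}. One more use of \eqref{eq:shrink} gives \eqref{eq:perturb}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $\tau=N^{-\varepsilon}$ and $p=1/(c_1+1)$. On $\{V\le\tau\}$, a set of bounded volume, $\E\|A_{Y_1^n}(z)\|^p\le2$. By Markov's inequality, with probability at least $1-1/N$,
\[
\sum_{n\le N}\int_{\{V\le\tau\}}\|A_{Y_1^n}(z)\|^p\,dz\le CN^2 .
\]
Work on this event. The integrand is subharmonic and $V$ is $N^2$-Lipschitz. Averaging over balls of radius $\tau N^{-2}/2$ gives $\|A_{Y_1^n}\|\le N^C$ on $\{V\le\tau/2\}$.

The likelihood ratio in the statement is the value at $\theta$ of the entire function $(A_{Y_1^n}(z)\one)_i$. Apply Lemma~\ref{lem:V}(c) at level $\tau/2$ with $m=\lceil N^{2\varepsilon}\rceil$. For large $N$, the ratio is within $1/D$ of a polynomial of degree at most $m+2$, uniformly on $\Theta$. These polynomials form a space of dimension at most $D$. Take for $\Theta'$ the points given by Lemma~\ref{lem:norming} for this space and the set $\Theta$.
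\end{proof}

\section{Random Products at a Steady Scale}\label{app:short}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Suppose that the conclusion fails along a sequence $(H_\nu,b_\nu,\theta_\nu,z_\nu)$ with $H_\nu\to\infty$.

\paragraph{A limiting model.}
By \eqref{eq:real} and \eqref{eq:dom}, the laws of $A_y(\theta_\nu)$, for a block $y$ of type $(x,x')$, are tight. Pass to a subsequence along which they converge to laws $\mu_{x,x'}$ and the $b_\nu$-step transition matrices of the source converge. We may also assume that the set of $c$ satisfying the second alternative in Definition~\ref{def:steady}(ii) is constant. By \eqref{eq:real}, $A_y(z_\nu)$ has the same limit laws.

A \emph{letter} is a type $(x,x')$ together with a matrix $E$ in the support of $\mu_{x,x'}$. We denote it by $E$; the matrix is nonnegative. Two letters \emph{match} if the final state of the first is the initial state of the second. The data blocks converge in law to a random sequence of letters $E_1,E_2,\dots$. Its states form a Markov chain with positive transition probabilities, the matrices are independent given the types, and $\E\|E_1\|\le h$.

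For $E=E'\oplus E''$, with $E''$ of size $k_0$, put $\lambda(E)=\pi E''\one$. Then $\lambda(A_y)=1$, $\lambda(A_yA_{y'})=1/J(y,y')$, and
\begin{equation}\label{eq:norm}
A_{y_1\cdots y_m}=A_{y_1}\cdots A_{y_m}\big/\lambda(A_{y_1}\cdots A_{y_m}).
\end{equation}
Since $\E J\le C$, matching letters drawn independently from their laws have $\lambda(E_1E_2)>0$ almost surely. A \emph{path} is a finite sequence $w=(F_1,\dots,F_m)$ of letters in which consecutive letters match and $\lambda(F_jF_{j+1})>0$. It is a \emph{loop} at $F_1$ if $m>1$ and $F_m=F_1$. Put
\[
\langle w\rangle=F_1\cdots F_m\Big/\prod_{j<m}\lambda(F_jF_{j+1}).
\]

\paragraph{Products are bounded.}
If $(\xi,\xi')$ is a nonnegative supermartingale, then $\xi'=0$ on $\{\xi=0\}$, and
\[
\E\big[(\sqrt{\xi'}-\sqrt\xi)^2/\sqrt\xi\,;\ \xi>0\big]\le2\big(\E\sqrt\xi-\E\sqrt{\xi'}\big).
\]
Condition (i) and tightness therefore give $A_{y_1y_2}(\theta_\nu)\one-A_{y_1}(\theta_\nu)\one\to0$ in probability. So $E_1E_2\one=\lambda(E_1E_2)E_1\one$ almost surely. This is a closed condition, so it holds for all matching letters. By induction, every path satisfies
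\begin{equation}\label{eq:bounded}
\langle w\rangle\one=F_1\one,\qquad\text{hence}\qquad\|\langle w\rangle\|=\|F_1\|,\quad\lambda(\langle w\rangle)=1 .
\end{equation}
The norm identity uses nonnegativity. By \eqref{eq:norm}, $A_{y_1\cdots y_m}$ converges in law to $\langle E_1,\dots,E_m\rangle$.

\paragraph{Products do not lose rank.}
Let $c$ be the largest index satisfying the second alternative in (ii). It exists because $f_1\ge h^{-1/4}$. If $c<h$, then $f_{c+1}(b_\nu)\to0$, so in all cases every letter has rank at most $c$. The variables defining $f_c$ are bounded in $L^2$, so for every $m$,
\begin{equation}\label{eq:persist}
\E\big\|{\wedge^c}\langle E_1,\dots,E_m\rangle\big\|_2^{1/(2c)}\ge c_2 .
\end{equation}

Let $E$ be a letter at which there is a loop. We claim that $\|{\wedge^c}\langle w\rangle\|_2$ is bounded away from zero over all loops $w$ at $E$. Fix letters $E^\pm$ such that $(E^-,E,E^+)$ is a path. If the claim fails, then for each $\delta>0$ some loop $w$ has $\|{\wedge^c}\langle w\rangle\|_2<\delta$. Almost surely, the random sequence contains a stretch $E_{s-1},\dots,E_{t+1}$ as close as we like to $(E^-,w,E^+)$. For $m>t$,
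\[
\langle E_1,\dots,E_m\rangle=\frac{\langle E_1,\dots,E_{s-1}\rangle}{\lambda(E_{s-1}E_s)}\,
\langle E_s,\dots,E_t\rangle\,
\frac{\langle E_{t+1},\dots,E_m\rangle}{\lambda(E_tE_{t+1})}.
\]
By \eqref{eq:bounded}, the outer factors have norms at most $2\|E_1\|/\lambda(E^-E)$ and $2\|E^+\|/\lambda(EE^+)$, whatever $\delta$ is. Hence $\wedge^c\langle E_1,\dots,E_m\rangle\to0$ almost surely. This contradicts \eqref{eq:persist}, by \eqref{eq:bounded} and dominated convergence. The claim follows, and in particular $E$ has rank exactly $c$.

\paragraph{Loops form a finite group.}
Let $R_E$ be the column space of $E$. For a path $w=(F_1,\dots,F_m)$, let $T_w:R_{F_m}\to R_{F_1}$ be the restriction of $F_1\cdots F_{m-1}/\prod_{j<m}\lambda(F_jF_{j+1})$. Then $\langle w\rangle=T_wF_m$. Also $T_{ww'}=T_wT_{w'}$ when two paths are glued at a common end letter.

For loops at $E$, the maps $T_w$ are bounded by \eqref{eq:bounded}. Their determinants are bounded away from zero, by the claim and the identity $\wedge^c\langle w\rangle=(\det T_w)\wedge^cE$. Their closure is thus a compact subsemigroup of $GL(R_E)$, and hence a compact group $\Gamma_E$.

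This group preserves the cone $R_E\cap\R_+^h$. The cone is pointed, spans $R_E$, and has at most $h$ facets, which $\Gamma_E$ permutes. An element fixing every facet multiplies each facet functional by a positive number, equal to $1$ by compactness. These functionals span the dual space, so that element is the identity. Thus the order of $\Gamma_E$ divides $g=h!$.

\paragraph{Shortening a walk.}
The graph of Appendix~\ref{app:lemmas} converges in law to a graph labelled by letters, all of whose walks are almost surely paths. Let $v_0,\dots,v_l$ be a shortest walk with the same end vertices and the same map $T$ as the data walk. Let $w_j$ be its initial part ending at $v_j$. Choose two-edge walks $\alpha_j$ from $v_j$ to $v_0$ and $\beta_j$ from $v_0$ to $v_j$.

The maps $T_{w_j\alpha_j}$ lie in $\Gamma_{v_0}$. If two of them coincide, for indices $i<j$, then
\[
T_{w_j}=T_{w_j(\alpha_j\beta_j)^g}=T_{w_i\alpha_i\beta_j(\alpha_j\beta_j)^{g-1}} .
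\]
The last walk has $i+4g$ edges, so $j\le i+4g$ by minimality. Each element of $\Gamma_{v_0}$ therefore occurs at most $4g+1$ times, and $l+1\le g(4g+1)=L$.

In the limit, then, $\langle E_1,\dots,E_K\rangle=\langle w\rangle$ for some $w\in\cW$, almost surely. All denominators are almost surely positive, so the continuous mapping theorem gives $\min_w\Delta_w(z_\nu)\to0$ in probability. This contradicts the choice of the sequence.
\end{proof}

\section{Intermediate Results on Polynomial Approximation}\label{app:V}

The facts below are standard. We prove them to make clear that the constants do not depend on $\Theta$. We use H\"ormander's theorem \cite[Theorem 4.4.2]{Hor}: if $\phi$ is psh on $\CC^d$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial w=g$ has a solution with $\int|w|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}$.

\begin{lemma}\label{lem:V}
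\begin{enumerate}
\item[(a)] $V$ is psh and $N^2$-Lipschitz, and it vanishes on $Z$. For any $\theta\in\Theta$, we have $\log_+(|z|/C)\le V(z)\le\log_+(N^2|z-\theta|)$.
\item[(b)] Let $v$ be continuous and psh, with $v\le a$ on $Z$ and $v\le a+R$ on $\{V\le\tau\}$, where $R\ge0$ and $\tau>0$. Then $v\le a+RV/\tau$ on $\{V\le\tau\}$.
\item[(c)] Let $f$ be entire, with $|f|\le1$ on $\{V\le\tau\}$, where $0<\tau\le1$. For each integer $m\ge1$ there is a polynomial $q$ of degree at most $m+2$ with $|f-q|\le C\tau^{-1}N^{2d+2}e^{-m\tau/2}$ on $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\log_+(|z|/C)$ competes in the definition of $V$. Every competitor $v$ is at most $\log_+(N^2|z-\theta|)$, by the maximum principle on complex lines through $\theta$. Hence $v(\cdot+\zeta)-N^2|\zeta|$ is again a competitor, which gives the Lipschitz bound. A continuous supremum of psh functions is psh.

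(b) We may assume $R>0$. The function equal to $\max(V,\tau(v-a)/R)$ on $\{V<\tau\}$ and to $V$ elsewhere is psh, since $\tau(v-a)/R\le V$ on $\{V=\tau\}$. It is a competitor, so it is at most $V$.

(c) Let $\chi=\min(1,(2-2V/\tau)_+)$. The form $\bar\partial(\chi f)$ is bounded by $CN^2/\tau$ and supported in $\{\tau/2\le V\le\tau\}$. H\"ormander's theorem with $\phi=2mV$ gives $w$ such that $q=\chi f-w$ is entire and
\[
\int|w|^2e^{-2mV}(1+|z|^2)^{-2}\le C\tau^{-2}N^4e^{-m\tau}.
\]
By (a) and the mean value inequality, $q(z)=O(|z|^{m+2})$, so $q$ is a polynomial of degree at most $m+2$. On the ball of radius $N^{-2}$ about $\theta\in\Theta$, we have $V=0$ and $w=f-q$. The mean value inequality on this ball gives the bound.
\end{proof}

\begin{lemma}[Fekete points]\label{lem:norming}
Let $\mathcal F$ be a linear space of bounded functions on a nonempty set $T$, with $1\le\dim\mathcal F\le D$. There is $T'\subset T$ with $|T'|\le D$ and $\sup_T|q|\le2D\max_{T'}|q|$ for all $q\in\mathcal F$.
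\end{lemma}

\begin{proof}
For a basis $(q_i)$, choose points at which $|\det(q_i(t_j))|$ is at least half its supremum. By Cramer's rule, the Lagrange functions of these points are bounded by $2$ on $T$.
\end{proof}

\section{Bounds for Small and Large Orders}\label{app:orders}

Here the source may be periodic.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Fix an HMM $\theta$ with $k<k_0$ states. Under $P_{\theta,i}$, the empirical word frequencies converge to those of the stationary law of a closed class. No such law equals $P_*$, so $P_{\theta,i}$ and $P_*$ are mutually singular. For a set $U$ of parameters, put
\[
a_b(U)=\sum_{y\in\cA^b}\Big(\|M_y^*\|\sup_{\theta'\in U}\|M_y(\theta')\|\Big)^{1/2}.
\]
Singularity and \eqref{eq:source} give $a_b(\{\theta\})\to0$. So $a_b(U)<1$ for some $b$ and some neighbourhood $U$ of $\theta$. As $a_b(U)$ is submultiplicative in $b$, it decays exponentially. Finitely many such $U$ cover the parameter space, so $\E e^{\Lambda_n(k)/2}$ decays exponentially. Markov's inequality and the Borel--Cantelli lemma finish the proof.
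\end{proof}

For large $k$, the idea is that a model either has many small entries, and such models are few, or has a well-connected state that makes it forget quickly. Fix $\gamma=1/1200$. Write each row of $Q$ and $G$ as $(\omega_j^2/\sum_l\omega_l^2)_j$, where $\omega_j\in[0,1]$ and one designated coordinate equals $1$. This leaves $d_k$ free coordinates.

A \emph{hub family} is a set of HMMs of the following kind. The initial state is fixed and all coordinates are at least $1/(2\sqrt n)$. For one state $o$, all coordinates in row $o$ and column $o$ of $Q$, and in row $o$ of $G$, are at least $n^{-\gamma}$. A given set of $s$ free coordinates in row $o$ of $Q$ ranges over $\omega\in[n^{-\gamma},1]^s$, and all other coordinates are fixed.

\begin{lemma}\label{lem:hub}
Fix $s\ge1$. For all large $n$, all $k\le\log n$ and every hub family $(P_\omega)$, there is a deterministic set $\mathcal P$ of at most $n^{s/12}$ laws such that, with probability at least $1-\exp(-n^\gamma)$,
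\[
\sup_\omega P_\omega(Y_1^n)\le n^{s/12}\max_{P\in\mathcal P}P(Y_1^n).
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $s$ and the source. We condition on the initial hidden state of the source, and at the end take the union of the $k_0$ resulting sets of laws. Put $b=\lceil n^{10\gamma}\rceil$. The \emph{window} at time $t$ consists of the preceding $\min(b,t-1)$ symbols.

\paragraph{Finite memory.}
The probabilities of entering $o$, leaving $o$ and emitting from $o$ are all at least $n^{-3\gamma}$. So every matrix $Q\operatorname{diag}(G(\cdot,a))Q$ has entries in $[\delta,1]$, with $\delta=n^{-9\gamma}$. By Birkhoff's theorem \cite[Chapter 3]{Seneta}, such a matrix contracts Hilbert's projective metric by $(1-\delta)/(1+\delta)$, and its image has diameter at most $2\log(1/\delta)$. The other factors in the filter do not expand this metric.

Let $p_{\omega,t}$ be the predictive law of $Y_t$ when the model is restarted at the beginning of the window. A full window contains $\lfloor b/2\rfloor$ contracting factors, so $\log p_{\omega,t}$ is within $1/n$ of the exact log-predictor. The law $\widetilde P_\omega=\prod_{t\le n}p_{\omega,t}$ thus satisfies $P_\omega\le e\widetilde P_\omega$. Also $p_{\omega,t}\ge n^{-2}$.

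Let $q_t$ be the true conditional law of $Y_t$ given its window. Put $q_t'=(1-1/n)q_t+1/(rn)$ and $P'=\prod_{t\le n}q_t'$, and define
\[
g_{\omega,t}=\log\frac{p_{\omega,t}(Y_t)}{q_t'(Y_t)},\qquad
S(\omega)=\sum_{t\le n}g_{\omega,t},\qquad
I(\omega)=\sum_{t\le n}\E\,\KL(q_t\|p_{\omega,t}).
\]
Then $|g_{\omega,t}|\le2\log n$. Since $\KL(q_t\|q_t')\le2/n$, we have $|\E S+I|\le2$. For positive numbers with $|\log(p/q')|\le B$, we have $q'\log^2(p/q')\le(2+B)^2(\sqrt p-\sqrt{q'})^2$. Since $q_t\le2q_t'$ and squared Hellinger distance is at most $\KL$, it follows that
\[
\sum_t\E g_{\omega,t}^2\le C(\log n)^2(I(\omega)+1).
\]

\paragraph{Polynomial approximation.}
Use $\log\omega$ as coordinates. The predictor $p_{\omega,t}$ is a ratio of two sums, with positive coefficients, of products of at most $b$ entries of $Q$. A complex change of size $c/b$ in each coordinate, with $c$ small, multiplies each sum by a number within $1/2$ of $1$. So $g_{\omega,t}$ is holomorphic and $O(\log n)$ on such polydiscs. We may therefore split the family into $(Cb\log n)^s$ cubes, on each of which every $g_{\omega,t}$ is within $n^{-2}$ of its Taylor polynomial of degree $C\log n$. On one cube, the approximating arrays, indexed by $t$, lie in a linear space of dimension $(C\log n)^s$.

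\paragraph{Concentration.}
Give this space the norm $(\sum_t\E g_t^2+\max_t\|g_t\|_\infty^2)^{1/2}$. An array of norm one satisfies
\[
\PP\Big(\Big|\sum_t(g_t-\E g_t)\Big|>b^2\Big)\le Cne^{-cb}.
\]
To see this, split time into intervals of length $2b$. The sums over alternate intervals depend on stretches of data at distance at least $b$. A finite irreducible chain with a fixed initial state mixes exponentially, since its cyclic class at each time is deterministic. So these sums are within $Cne^{-cb}$ of independent in total variation. They are bounded by $2b$ and have total variance at most $2b$, and Bernstein's inequality applies.

Apply this bound to an Auerbach basis for each cube, that is, a basis of unit vectors with coordinate functionals of norm one. With probability at least $1-\exp(-n^\gamma)$,
\[
|S(\omega)+I(\omega)|\le b^3\sqrt{I(\omega)+1}\quad\text{for all }\omega .
\]
On this event, $I(\omega)>2b^6$ implies $\widetilde P_\omega(Y_1^n)\le P'(Y_1^n)$. On the deterministic set $T=\{I\le2b^6\}$ we have $|S|\le4b^6$. Truncate the exponential series after $Cb^6$ terms. On the part of $T$ in any one cube, $e^{S}=\widetilde P_\omega(Y_1^n)/P'(Y_1^n)$ is then within a factor $2$ of a polynomial of degree less than $b^7$. By Lemma~\ref{lem:norming}, its supremum there is at most $8b^{7s}$ times its maximum over $b^{7s}$ fixed points.

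Let $\mathcal P$ consist of $P'$ and the laws $\widetilde P_\omega$ at these points. Both the number of laws and the factor lost are at most $b^{9s}\le n^{100\gamma s}=n^{s/12}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Every possible word has $P_*(y_1^n)\ge e^{-Cn}$, so $\Lambda_n(k)\le Cn$. As $d_k\ge k^2$, this settles $k>\sqrt n$. Let $k\le\sqrt n$ and $m=\lceil\sqrt{n/k}\,\rceil$.

\paragraph{Rounding the maximiser.}
Let $\hat\theta$ maximise the likelihood, with a deterministic initial state. Let $n_e$ be the expected number of uses of the entry $e$ of $Q$ or $G$, given the data, under $\hat\theta$. For any $\theta'$ with the same initial state, Jensen's inequality gives the usual EM bound
\[
\log P_{\theta'}(Y_1^n)-\log P_{\hat\theta}(Y_1^n)\ge\sum_en_e\log(\theta'_e/\hat\theta_e).
\]
By maximality the right-hand side is never positive, so the counts in each row are proportional to that row of $\hat\theta$. The right-hand side is therefore minus a weighted sum of divergences between rows, with total weight at most $n$ for each of $Q$ and $G$.

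Round each coordinate $\omega$ of $\hat\theta$ up to $\omega'\in\{1/m,2/m,\dots,1\}$. We have
\[
\omega^2\log(\omega^2/\omega'^2)-\omega^2+\omega'^2\le2(\omega'-\omega)^2\le2/m^2.
\]
Sum this over a row of length $l$ and use $\sum_j\omega_j^2\ge1$. The divergence between the normalised rows is at most $2l/m^2$. Rounding thus lowers the log-likelihood by at most $2k(k+r)$.

There are $\mathcal N=k(kr)^km^{d_k}$ descriptions of rounded models. If $\Lambda_n(k)>(d_k/2-\beta)\log n$, one of them has likelihood ratio at least $t=e^{-2k(k+r)}n^{d_k/2-\beta}$. Since $m^2\le4n/k$, for all $k$ above a constant depending on $r$,
\[
\mathcal N/t\le e^{-k^2}n^\beta .
\]
Put $\ell=\lceil(\beta+4)/\gamma\rceil$ and $s=\lceil6(\beta+4)\rceil$. Take $k_1$ above that constant and above $\max(2\ell,s+1)$. We bound the probability of reaching $t$ in three cases.

\paragraph{Case 1: $k>\log n$.}
Lemma~\ref{lem:union} gives probability at most $n^{\beta-\log n}$.

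\paragraph{Case 2: $k\le\log n$, and at least $\ell$ coordinates are below $n^{-\gamma}$.}
There are at most $d_k^\ell n^{-\gamma\ell}\mathcal N$ such descriptions. Lemma~\ref{lem:union} gives probability at most $d_k^\ell n^{-4}$.

\paragraph{Case 3: $k\le\log n$, and fewer than $\ell$ coordinates are below $n^{-\gamma}$.}
Each coordinate involves at most two states, so some state $o$ is involved in none of the small ones. Release the first $s$ free coordinates in row $o$ of $Q$. This places the rounded model in one of at most $k\mathcal N/m^s$ hub families. Here $m\ge n^{1/3}$ and $\log\mathcal N=O(\log^3n)$. Lemmas~\ref{lem:hub} and~\ref{lem:union} give probability at most
\[
\frac{k\mathcal N}{m^s}\Big(\frac{n^{s/6}}{t}+\exp(-n^\gamma)\Big)\le kn^{-4}+\exp\big(O(\log^3n)-n^\gamma\big).
\]

For large $n$, each case contributes at most $n^{-3}$, uniformly in $k$. Sum over $k_1\le k\le\sqrt n$ and apply the Borel--Cantelli lemma.
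\end{proof}

\end{document}
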